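# A SHORT PROOF OF THE SENSITIVITY SAMPLING THEOREM FOR LASSO CORESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that sensitivity sampling produces coresets for LASSO regression. The theorem was recently stated with an analysis based on chaining. It can also be deduced from matrix concentration inequalities, whose proofs rest on noncommutative trace inequalities. Our argument needs only the spectral theorem, one derivative and Markov's inequality. Its one matrix estimate becomes, in a suitable basis, an entrywise comparison of two nonnegative matrices. We show that the oversampling parameter $\alpha=3\epsilon^{-2}\ln((2d+3)/\delta)$ gives, with probability at least $1-\delta$, a $(1\pm\epsilon)$-coreset with $O(\epsilon^{-2}d\log(d/\delta))$ rows, valid for all $\lambda>0$ at once. This implies the stated size bound for every $\lambda$, and saves two logarithmic factors when $\lambda$ is bounded. A separate lower bound shows that our choice of $\alpha$ has the optimal order for every $\lambda$.

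## 1 INTRODUCTION

Sparse linear models are a basic tool of statistics and machine learning, and the LASSO (Tibshirani, 1996) is the standard way to fit them. It adds to the least squares loss an $\ell_1$ penalty, which favors solutions with few nonzero coordinates.

**LASSO Regression Problem.** The input consists of $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\lambda>0$. The task is to minimize $\|Ax-b\|_2^2+\lambda\|x\|_1$ over $x\in\mathbb R^d$.

When $n\gg d$, it pays to replace the data by a few reweighted rows before running a solver.

**Coreset for LASSO.** A diagonal matrix $S\in\mathbb R^{n\times n}$ is an $\epsilon$-coreset if

$$\|S(Ax-b)\|_2^2+\lambda\|x\|_1\in(1\pm\epsilon)\left(\|Ax-b\|_2^2+\lambda\|x\|_1\right)\quad\text{for all }x\in\mathbb R^d. \tag{1}$$

Its size $m$ is its number of nonzero entries.

The main result of Anonymous (n.d., Theorem 7) concerns sampling rows independently, with probabilities at least $\min\{1,\alpha(\tau_i+1/n)\}$, where the $\tau_i$ are the leverage scores of $[A\ \ {-b}]$. It states that $\alpha=\tilde O(\Phi)$ gives an $\epsilon$-coreset of size $m=\tilde O(\Psi)$ with probability at least $1-\delta$, where

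$$
\begin{aligned}
\Phi&=\frac1{\epsilon^2}\left(\log\Big(d\log\frac1\delta\Big)(\log d)^2\min\Big\{1,\frac{\log d}{\lambda^2}\Big\}+\log\frac1\delta\right),\\
\Psi&=\frac d{\epsilon^2}\left((\log d)^3\min\Big\{1,\frac{\log d}{\lambda^2}\Big\}+\log\frac1\delta\right).
\end{aligned} \tag{2}
$$

The analysis there uses symmetrization, a reduction to a Gaussian process, several covering number estimates and Dudley's integral.

A shorter route is known. The penalty is nonnegative and is unaffected by sampling, so every least squares coreset is a LASSO coreset (Chhaya et al., 2020). Leverage score sampling gives a least squares coreset by the matrix Chernoff bound (Tropp, 2012). However, this last citation contains the whole difficulty. To simplify the proof further, one must simplify the concentration argument itself.

### 1.1 Our Contribution

We give such an argument. It rests on the inequality

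$$v^\top e^{H+svv^\top}v\le e^{s}\,v^\top e^{H}v\qquad(H\text{ symmetric},\ \|v\|_2\le1,\ s\ge0),$$

which can be read off entry by entry after a change of basis. The inequality controls the effect of forcing one row into the sample. This is all that is needed to run a known scalar proof of the Chernoff bound on the sampled Gram matrix, for both tails and with the scalar constants.

The complete proof occupies Appendices A.1–A.3 and relies on no cited result. It uses no nets, symmetrization, exchangeable pairs or operator convexity, and it needs neither the Golden–Thompson inequality nor Lieb's theorem.

We also show that $\alpha=\Omega(\epsilon^{-2}\log(d/\delta))$ is necessary for every $\lambda$, once $d/\delta$ exceeds an absolute constant. Hence the statement $\alpha=\tilde O(\Phi)$ is true for large $\lambda$ only if the tilde may hide a factor $\log d$. The size bound $\tilde O(\Psi)$ needs no such qualification. Section 3.1 gives the details.

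### 1.2 Other Related Work

Leverage score sampling for least squares goes back to Drineas et al. (2006), and Spielman & Srivastava (2011) used it for graph sparsification. Chhaya et al. (2020) noted the passage from unregularized to regularized coresets. They also proved a converse for LASSO by scaling $x$, an idea that we reuse in our lower bound.

The underlying concentration theorem has several proofs. Rudelson (1999) used symmetrization and the noncommutative Khintchine inequality, and Tropp (2015) made this route elementary through a trace form of the AM–GM inequality. Ahlswede & Winter (2002) introduced the trace moment generating function and bounded it with the Golden–Thompson inequality. Oliveira (2010) refined their method, and Tropp (2012) obtained sharper bounds from Lieb's concavity theorem. The inequality in our Lemma 2 follows from Tropp's estimates, so our contribution is its proof.

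The closest matrix argument is that of Mackey et al. (2014), who also differentiate the trace moment generating function. They build an exchangeable pair, derive a mean value trace inequality from the generalized Klein inequality, and then control a conditional variance matrix. For row sampling, we replace these steps by one conditioning and one entrywise comparison. Their method covers far more general random matrices, whereas ours exploits the rank-one summands.

Both of our ingredients have precedents. Forcing a summand into a random sum is the size-bias coupling, which Ghosh & Goldstein (2011) applied to concentration. Our proof of Lemma 2 follows the scalar calculation of Arratia & Baxendale (2015, Proposition 4.1). The passage to a basis with nonnegative off-diagonal entries is known from the rank-one case of the Bessis–Moussa–Villani conjecture (Katsnelson, 2016). Tropp (2025) combined Stein's method with the general case of that conjecture, a deep theorem of Stahl, to bound the least eigenvalue of a randomly weighted sum. We are not aware of an earlier proof of the sampling theorem by the route taken here.

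## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$. Logarithms in (2) and inside asymptotic notation are understood to be at least $1$. For a square matrix $H$, let $e^H=\sum_{k\ge0}H^k/k!$, so that $e^{H+cI}=e^ce^H$. If $H$ is symmetric with eigenvalues $h_j$, then $\operatorname{tr}e^{tH}=\sum_je^{th_j}$. The derivative of this function of $t$ is $\operatorname{tr}(He^{tH})$.

Set $A'=[A\ \ {-b}]$ and $x'=(x,1)$, so that $Ax-b=A'x'$. Let $r\le d+1$ be the rank of $A'$.

**$\ell_2$ Leverage Scores.** Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the column space of $A'$, and let $u_i^\top$ be the $i$-th row of $U$. The $i$-th leverage score is $\tau_i=\|u_i\|_2^2$. Since $U^\top U=I_r$,

$$\sum_{i=1}^n u_iu_i^\top=I_r\qquad\text{and}\qquad\sum_{i=1}^n\tau_i=r. \tag{3}$$

## 3 SENSITIVITY SAMPLING FOR LASSO REGRESSION

The sensitivity of a row is the largest share of the objective that it can carry, when the penalty is divided equally among the rows:

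$$\varrho_i=\sup_{x\in\mathbb R^d}\frac{(A'x')_i^2+\frac\lambda n\|x'\|_1}{\|A'x'\|_2^2+\lambda\|x'\|_1}.$$

Cauchy–Schwarz gives $(A'x')_i^2\le\tau_i\|A'x'\|_2^2$, and so $\varrho_i\le\tau_i+1/n$. Algorithm 1 samples according to this upper bound. It accepts any probabilities $p_i\le1$ with

$$p_i\ge\min\{1,\alpha(\tau_i+1/n)\}. \tag{4}$$

> **Algorithm 1** Independent sensitivity sampling
>
> **Input:** probabilities $p_1,\dots,p_n$ satisfying (4)
>
> **Output:** a diagonal matrix $S$
>
> 1. Draw independent $\xi_1,\dots,\xi_n\in\{0,1\}$ with $\Pr[\xi_i=1]=p_i$.
> 2. Return $S=\operatorname{diag}(\xi_1/\sqrt{p_1},\dots,\xi_n/\sqrt{p_n})$.

This is the sampling matrix analyzed in Anonymous (n.d., Section 3.1). That paper also describes sampling with a fixed number of draws, which we cover in Appendix A.4.

### 3.1 Sampling Error Analysis

We first bound the effect of a rank-one update on a matrix exponential, measured in the direction of the update. (The proof is in Appendix A.1.)

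**Lemma 1.** *Let $H\in\mathbb R^{r\times r}$ be symmetric, let $v\in\mathbb R^r$, and let $s\ge0$. Then*

$$v^\top e^{H+svv^\top}v\le e^{s\|v\|_2^2}\;v^\top e^Hv.$$

Quadratic forms of exactly this kind appear when we differentiate the trace moment generating function of the sampled Gram matrix. This leads to a comparison with a Poisson variable of mean $\alpha$. (The proof is in Appendix A.2.)

**Lemma 2.** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent with means $p_i$. Let $v_1,\dots,v_n\in\mathbb R^r$ satisfy $\sum_ip_iv_iv_i^\top=\alpha I_r$, with $\|v_i\|_2\le1$ whenever $p_i<1$. Then $Z=\sum_i\xi_iv_iv_i^\top$ satisfies*

$$\mathbb E\operatorname{tr}e^{tZ}\le r\,e^{\alpha(e^t-1)}\qquad\text{for all }t\in\mathbb R.$$

Markov's inequality now gives the main result. (The proof is in Appendix A.3.)

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and*

$$\alpha\ge\alpha_0:=\frac3{\epsilon^2}\ln\frac{2d+3}{\delta}.$$

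*Let $S$ be the output of Algorithm 1. With probability at least $1-\delta$, both of the following hold.*

*(i) For all $y\in\mathbb R^{d+1}$ and all $R\ge0$,*

$$\|SA'y\|_2^2+R\in(1\pm\epsilon)\left(\|A'y\|_2^2+R\right).$$

*(ii) The size satisfies $m\le2K\alpha(d+2)$, where $K$ is the least number at least $1$ such that $p_i\le K\alpha(\tau_i+1/n)$ for all $i$.*

Taking $y=x'$ and $R=\lambda\|x\|_1$ gives (1) for all $\lambda>0$ simultaneously. Taking $R=\lambda\|x'\|_1$ gives the form used in Theorem 7 of Anonymous (n.d.). Any size bound presupposes that (4) is not greatly exceeded, and $K$ makes this explicit. We have $K=1$ when equality holds in (4), and $K\le2$ for the estimated scores used in that paper.

**Recovering the bounds (2).** Take $\alpha=\alpha_0$ and $K=O(1)$. Then

$$\alpha=O\big(\epsilon^{-2}(\log d+\log(1/\delta))\big),\qquad m=O\big(\epsilon^{-2}d(\log d+\log(1/\delta))\big).$$

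- If $\lambda\le(\log d)^{3/2}$, then $(\log d)^2\min\{1,\log d/\lambda^2\}\ge1$. Hence $\alpha=O(\Phi)$ and $m=O(\Psi)$, with no hidden logarithms.
- For every $\lambda$, the $\log(1/\delta)$ terms in (2) already give $\alpha=O(\Phi\log d)$ and $m=O(\Psi\log d)$.

The stated theorem therefore holds for all parameters, with each tilde hiding at most one factor $\log d$.

A footnote in Anonymous (n.d.) defines $\tilde O(f)$ narrowly, as $O(f\operatorname{polylog}f)$. Our size bound meets this definition for every $\lambda$, because $\Psi\ge d$. For $\alpha$, the narrow reading would make the theorem false. It would allow $\alpha=O(1)$ when $\epsilon=\delta=1/4$ and $\lambda=(\log d)^2$, and the next lemma rules this out. (The proof is in Appendix B and plays no part in Theorem 3.)

**Lemma 4.** *Fix $d\ge1$, $\lambda>0$, $\alpha>0$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. Suppose that, for every input with $d$ features and all probabilities satisfying (4), Algorithm 1 achieves (1) with probability at least $1-\delta$. Then*

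$$\alpha\ge\frac{\ln(d/\delta)-39}{12\,\epsilon^2}.$$

*This remains true with the penalty $\lambda\|x'\|_1$, and when the inputs are restricted to $A^\top A=I$ and $b=0$.*

## 4 CONCLUSION

We have derived the sensitivity sampling theorem for LASSO from an entrywise comparison of matrix exponentials and a scalar differential inequality. The proof has explicit constants and gives the optimal order of oversampling. It uses nothing about the penalty except nonnegativity. The same sample is therefore a coreset for the elastic net, an extension that Anonymous (n.d.) proposed as future work.

## REFERENCES

Rudolf Ahlswede and Andreas Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

Anonymous. On coreset for LASSO regression problem with sensitivity sampling. Manuscript under double-blind review, n.d.

Richard Arratia and Peter Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields*, 162, 2015. arXiv:1306.0157.

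Rachit Chhaya, Anirban Dasgupta, and Supratim Shit. On coresets for regularized regression. In *Proceedings of the 37th International Conference on Machine Learning*, pp. 1866–1876, 2020.

Petros Drineas, Michael W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In *Proceedings of the 17th Annual ACM-SIAM Symposium on Discrete Algorithms*, pp. 1127–1136, 2006.

Subhankar Ghosh and Larry Goldstein. Concentration of measures via size-biased couplings. *Probability Theory and Related Fields*, 149, 2011. arXiv:0906.3886.

Victor Katsnelson. On a special case of the Herbert Stahl theorem. arXiv:1606.06911, 2016.

Lester Mackey, Michael I. Jordan, Richard Y. Chen, Brendan Farrell, and Joel A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *The Annals of Probability*, 42(3):906–945, 2014.

Roberto I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15:203–212, 2010.

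Mark Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164(1):60–72, 1999.

Daniel A. Spielman and Nikhil Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926, 2011.

Robert Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Joel A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711, 2015.

Joel A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

## A PROOFS FOR THE SAMPLING ERROR ANALYSIS

### A.1 Bounding a Rank-One Update

*Proof of Lemma 1.* The case $v=0$ is trivial, so after rescaling $v$ and $s$ we may assume $\|v\|_2=1$. Choose an orthonormal basis $f_2,\dots,f_r$ of $v^\perp$ that diagonalizes the quadratic form of $H$ on $v^\perp$, and choose the signs so that $v^\top Hf_j\ge0$. In the basis $v,f_2,\dots,f_r$, the off-diagonal entries of $H$ are nonnegative. Adding $cI$ to $H$ multiplies both sides of the claim by $e^c$, so we may assume that the diagonal entries are nonnegative too. Since $vv^\top=\operatorname{diag}(1,0,\dots,0)$ in this basis,

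$$0\le H+svv^\top\le H+sI\qquad\text{entry by entry.}$$

Entrywise inequalities between nonnegative matrices pass to powers, and hence to exponentials. Comparing the $(1,1)$ entries of $e^{H+svv^\top}$ and $e^{H+sI}=e^se^H$ proves the claim. □

### A.2 Bounding the Trace Moment Generating Function

*Proof of Lemma 2.* Let $F(t)=\mathbb E\operatorname{tr}e^{tZ}$. The expectation is a finite sum, so it commutes with differentiation. Let

$$Z_i=Z+(1-\xi_i)v_iv_i^\top$$

be the sum with its $i$-th term forced in. This matrix is independent of $\xi_i$, and it equals $Z$ when $\xi_i=1$. Therefore

$$F'(t)=\sum_i\mathbb E\big[\xi_i\,v_i^\top e^{tZ}v_i\big]=\sum_ip_i\,\mathbb E\big[v_i^\top e^{tZ_i}v_i\big]. \tag{5}$$

On the other hand, $\sum_ip_iv_iv_i^\top=\alpha I$ gives

$$\alpha F(t)=\sum_ip_i\,\mathbb E\big[v_i^\top e^{tZ}v_i\big]. \tag{6}$$

We compare (5) and (6) term by term, using Lemma 1 with $s=|t|(1-\xi_i)$. By hypothesis, $s\|v_i\|_2^2\le|t|$ almost surely.

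- For $t\ge0$, we have $tZ_i=tZ+sv_iv_i^\top$, so $F'(t)\le e^t\alpha F(t)$.
- For $t\le0$, we have $tZ=tZ_i+sv_iv_i^\top$, so $\alpha F(t)\le e^{-t}F'(t)$.

Thus $F(t)e^{-\alpha(e^t-1)}$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. Its maximum is therefore $F(0)=r$. □

### A.3 Bounding the Sampling Error and the Coreset Size

*Proof of Theorem 3.* (i) We may assume $r\ge1$, since the claim is trivial for $A'=0$. Put $v_i=\sqrt{\alpha/p_i}\,u_i$. By (3) and (4), these vectors satisfy the hypotheses of Lemma 2, and $Z=\alpha U^\top S^2U$. Since $e^t-1-t\le(e-2)t^2\le\frac34t^2$ for $|t|\le1$, the lemma gives

$$\mathbb E\operatorname{tr}e^{t(Z-\alpha I)}\le r\,e^{3\alpha t^2/4}\qquad(|t|\le1).$$

Set $t=2\epsilon/3$. If $Z$ has an eigenvalue outside $[(1-\epsilon)\alpha,(1+\epsilon)\alpha]$, then

$$\operatorname{tr}e^{t(Z-\alpha I)}+\operatorname{tr}e^{-t(Z-\alpha I)}\ge e^{t\epsilon\alpha}.$$

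By Markov's inequality, this has probability at most $2r\,e^{3\alpha t^2/4-t\epsilon\alpha}=2r\,e^{-\epsilon^2\alpha/3}$. Otherwise, for any $y$ we write $A'y=Uz$ and obtain

$$\|SA'y\|_2^2=\alpha^{-1}z^\top Zz\in(1\pm\epsilon)\|z\|_2^2=(1\pm\epsilon)\|A'y\|_2^2.$$

Adding $R\ge0$ gives (i).

(ii) Let $M=K\alpha(d+2)$. By (3), $\sum_ip_i\le M$, so $m=\sum_i\xi_i$ satisfies $\mathbb E\,2^m=\prod_i(1+p_i)\le e^M$. Markov's inequality gives

$$\Pr[m>2M]\le(e/4)^M\le e^{-M/3}\le e^{-\epsilon^2\alpha/3}.$$

The total failure probability is at most $(2r+1)e^{-\epsilon^2\alpha/3}\le(2d+3)e^{-\epsilon^2\alpha/3}\le\delta$. □

### A.4 A Fixed Number of Draws

Part (i) of Theorem 3 also holds for sampling with replacement. Draw $T$ indices $i_1,\dots,i_T$ independently from a distribution with $q_i>0$ and $Tq_i\ge\alpha\tau_i$. Give each drawn copy of row $i$ the weight $1/\sqrt{Tq_i}$. For example, one may take $q_i=(\tau_i+1/n)/(r+1)$ and $T=\lceil\alpha(d+2)\rceil$.

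*Proof.* Put $v_i=\sqrt{\alpha/(Tq_i)}\,u_i$, so that $\|v_i\|_2\le1$ and $T\sum_iq_iv_iv_i^\top=\alpha I$. Let $Z=\sum_{k\le T}v_{i_k}v_{i_k}^\top$, and let $W$ be the same sum without its last term. By symmetry among the draws, $F(t)=\mathbb E\operatorname{tr}e^{tZ}$ satisfies

$$F'(t)=T\sum_iq_i\,\mathbb E\big[v_i^\top e^{t(W+v_iv_i^\top)}v_i\big].$$

By the min–max principle, each ordered eigenvalue of $W$ is at most the corresponding eigenvalue of $Z$. Together with Lemma 1, this gives, for $t\ge0$,

$$F'(t)\le\alpha e^t\,\mathbb E\operatorname{tr}e^{tW}\le\alpha e^tF(t).$$

For $t\le0$, both inequalities are reversed. These are the differential inequalities of Appendix A.2, so the bound of Lemma 2 holds, and (i) follows as in Appendix A.3. □

## B PROOF OF THE LOWER BOUND FOR THE OVERSAMPLING PARAMETER

*Proof of Lemma 4.* We use the standard coupon collector instance. Put

$$\beta=2\alpha+6/\epsilon^2,\qquad N=\lceil3\beta\rceil,\qquad p=\beta/N\le1/3.$$

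Let $b=0$, and let $A$ consist of $N$ copies of the row $e_j^\top/\sqrt N$ for each $j\in[d]$. Then $A^\top A=I$, $n=dN$ and $\tau_i=1/N$, so the choice $p_i=p$ satisfies (4).

Let $X_j$ be the number of sampled copies of $e_j^\top/\sqrt N$. The $X_j$ are independent with law $\mathrm{Bin}(N,p)$. At $x=se_j$ with $s>0$, the full objective is $s^2+\lambda s$ and the sampled objective is $s^2X_j/\beta+\lambda s$. Letting $s\to\infty$ shows that (1) forces $X_j\le(1+\epsilon)\beta$ for every $j$. Using the penalty $\lambda\|x'\|_1$ adds $\lambda$ to both objectives and leads to the same conclusion. With $q=\Pr[X_1>(1+\epsilon)\beta]$, we obtain $1-\delta\le(1-q)^d\le e^{-dq}$, and hence

$$dq\le-\ln(1-\delta)\le2\delta. \tag{7}$$

We bound $q$ from below by a change of measure. Let $X'\sim\mathrm{Bin}(N,(1+2\epsilon)p)$. Its mean is $(1+2\epsilon)\beta$ and its variance is at most $3\beta$, so Chebyshev's inequality gives

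$$\Pr[X'>(1+\epsilon)\beta]\ge1-\frac3{\epsilon^2\beta}\ge\frac12.$$

By the binomial theorem, the ratio $L(k)=\Pr[X'=k]/\Pr[X_1=k]$ satisfies

$$\mathbb E\,L(X_1)^2=\Big(1+\frac{4\epsilon^2p}{1-p}\Big)^N\le e^{6\epsilon^2\beta}.$$

Cauchy–Schwarz now yields

$$\frac14\le\Big(\mathbb E\big[L(X_1)\mathbf 1\{X_1>(1+\epsilon)\beta\}\big]\Big)^2\le q\,e^{6\epsilon^2\beta}.$$

Combining this with (7) gives $12\epsilon^2\alpha+36=6\epsilon^2\beta\ge\ln(d/(8\delta))$. The lemma follows because $\ln8<3$. □
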